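\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Complexity of Locating the Turnpike in Discounted Convex Control Problems with Bilateral State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
We study how hard it is to find an optimal steady state of a convex control problem with discount rate $\lambda>0$ and state constraint $x(t)\in[-1,1]^n$. Suppose that $\dot x=u$ and that the Hamiltonian is $\alpha$-concave in the state and $\beta$-convex in the costate. We show that Rockafellar's stability bound $\lambda^2=4\alpha\beta$ is then an exact computational threshold. If $\lambda^2\le4\alpha\beta$, quadratic problems are solved in polynomial time, and for costs with a Lipschitz gradient polynomially many evaluations give an approximate steady state. For any fixed parameters with $\lambda^2>4\alpha\beta$, the quadratic case is PPAD-complete, and for smooth costs every randomized algorithm needs $e^{\Omega(n)}$ evaluations to reach a fixed accuracy. The last bound is unconditional. It holds even if the steady state is known to be a global exponential turnpike, with constants that may depend on the instance. We also treat linear costs with bounded controls and dynamics $\dot x=Ax+Bu+b$ that can move the state in every direction. There the task is polynomial for $\rank A\le1$ and PPAD-complete for $\rank A\le2$.

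\medskip
\noindent{\bf Keywords:} Optimal control, bilateral state constraint, maximum principle, optimal growth, turnpike, modified golden rule, PPAD, oracle complexity.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 49K15, 91B62, 68Q17, 90C60.
\end{quote}

\section{Introduction}

Over a long horizon, the optimal trajectories of many control problems spend most of the time near one constant state, the \emph{turnpike}. Finding this state is usually the first step in solving such a problem, and in the theory of economic growth it is often the main goal.

Huong, Yao, and Yen \cite{HYY} applied the maximum principle of \cite[Theorem~9.3.1]{Vinter} to the following prototype of a growth model, where $a>\lambda>0$:
\begin{equation}\label{source}
\text{Minimize }\int_{t_0}^T-e^{-\lambda t}(x+u)\,dt\quad\text{subject to}\quad \dot x=-au,\quad |u|\le1,\quad |x|\le1 .
\end{equation}
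They obtained finite lists of candidate processes. For long horizons the trajectories rest on the bound $x=1$, and the single inequality $a>\lambda$ is what selects this bound. The authors propose to treat economic growth models by the same approach. One is thus led to ask what replaces the test $a>\lambda$ when there are $n$ stocks, and whether that test can be carried out efficiently.

Without discounting, the best steady state solves a static convex program. With discounting, an optimal steady state, or \emph{modified golden rule}, is described by a program that contains its own solution as a parameter; see Feinstein and Luenberger \cite{FL}. Hansen and Koopmans \cite{HK} computed such states by a fixed point method, and Dantzig and Manne \cite{DM} by complementary pivoting. Neither method comes with a polynomial bound. On the dynamic side, Rockafellar \cite{Rock} proved stability when the Hamiltonian is $\alpha$-concave in the state, $\beta$-convex in the costate, and $\lambda^2<4\alpha\beta$. Related conditions are due to Cass and Shell \cite{CS}. Under heavy discounting, arbitrary smooth dynamics can be optimal, as shown by Boldrin and Montrucchio \cite{BM}; see \cite{Sorger} for continuous time. We know of no earlier complexity lower bound for finding the steady state.

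The present paper gives three results.
\begin{itemize}
\item For $n$-dimensional linear versions of \eqref{source} with a drift term $Ax$ and full local controllability, an optimal steady state can be found in polynomial time if $\rank A\le1$. For $\rank A\le2$ the task is PPAD-complete, that is, as hard as finding a Nash equilibrium of a bimatrix game (Theorem~\ref{thm-linear}).
\item For quadratic costs and $\dot x=u$, the task is polynomial if $\lambda^2\le4\alpha\beta$ and PPAD-complete for all fixed parameters with $\lambda^2>4\alpha\beta$ (Theorem~\ref{thm-quadratic}).
\item For smooth costs and $\dot x=u$, the number of evaluations needed for a fixed accuracy jumps at the same threshold. It is $O(\log n)$ below it and exponential in $n$ above it. The lower bound holds even for problems that are known to have a global turnpike (Theorem~\ref{thm-oracle}).
\end{itemize}
The third result is the main one. It shows that strong convexity, uniqueness of the optimal steady state, and a valid turnpike theorem do not together make the turnpike efficiently computable.

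Several tools come from earlier work. We make a given flow optimal by adding a total derivative to the cost, as in \cite{BM,Sorger}. The rank dichotomy follows the pattern known for bimatrix games, where rank one is solved by bisection \cite{AGMSS} and constant rank is hard because linear programs can evaluate circuits \cite{Mehta}. A transition to PPAD-completeness just beyond a contraction regime was recently found for performative prediction \cite{ACPSY}. Hiding a zero of a vector field at the end of a long tube is the idea of Hirsch, Papadimitriou, and Vavasis \cite{HPV}, with a Euclidean version by Rubinstein \cite{Rub}. We hide the tube by a chain of random vectors, as in \cite{CDHS}. The constructions in \cite{HPV,Rub} are designed to control the zeros of the field. A turnpike theorem requires control of all its trajectories, and the main new construction here is a hidden zero that attracts every trajectory.

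Section~\ref{sec-back} collects definitions, cited results, and the optimality conditions. Linear problems are treated in Section~\ref{sec-linear} and smooth problems in Section~\ref{sec-smooth}. Section~\ref{sec-concl} contains final remarks.

\section{Background Materials}\label{sec-back}

\subsection{Notations and Definitions}

Throughout, $X=[-1,1]^n$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $N_C(x)$ for the normal cone to a convex set $C$, and $\Pi_X$ for the projection onto $X$. Put $\sat(s)=\max\{-1,\min\{1,s\}\}$.

For $\lambda>0$, $x_0\in X$, and $T\in(0,\infty]$, consider the problem
\begin{equation}\label{cost}
\text{Minimize }\ J(x,u)=\int_0^Te^{-\lambda t}\ell(x(t),u(t))\,dt
\end{equation}
over locally absolutely continuous $x$ and measurable $u$, with $e^{-\lambda t}u(t)$ integrable, such that
\begin{equation}\label{system}
\dot x=Ax+Bu+b,\qquad x(0)=x_0,\qquad u(t)\in U,\qquad x(t)\in X .
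\end{equation}
Here $U$ is $[-1,1]^m$ or $\R^m$, and $\ell$ is convex and continuously differentiable on $X\times U$. As in \eqref{source}, we assume that the state can be moved in every direction:
\begin{itemize}
\item[(C)] A number $r>0$ is given such that $[-r,r]^n\subset Ax+BU+b$ for all $x\in X$.
\end{itemize}

\begin{definition}
A pair $(\bar x,\bar u)\in X\times U$ with $A\bar x+B\bar u+b=0$ is a \emph{steady state}. It is \emph{optimal} if the constant process $(\bar x,\bar u)$ solves \eqref{cost}--\eqref{system} for $x_0=\bar x$ and $T=\infty$.
\end{definition}

\begin{definition}\label{def-turnpike}
A point $\bar x\in X$ is a \emph{global turnpike} if there are $C,\mu>0$ with the following property. For all $x_0\in X$ and $T\in(0,\infty]$ an optimal process exists, and every optimal process satisfies
\[
\|x(t)-\bar x\|\le C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)
\]
at all times $t$. The last term is zero when $T=\infty$.
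\end{definition}

If $\bar x$ is a global turnpike, then it is the state component of every optimal steady state.

\subsection{Results from Complexity Theory}

In statements on polynomial time and PPAD, all data are rational and written in binary, and an exact rational answer is required. The class PPAD was introduced in \cite{Pap}. Finding a Nash equilibrium of a bimatrix game is complete for it \cite{CDT}. We call a task PPAD-complete on a class of instances if, on that class, it is polynomial-time equivalent to this problem. Algorithms are not asked to check that an instance belongs to the class.

A \emph{linear circuit} is built from rational constants, sums, maxima, and multiplications by rational constants.

\begin{theorem}\label{thm-cited}
{\rm (i) (See \cite{EY}.)} Finding an exact fixed point of a linear circuit that maps a cube into itself is a problem in PPAD. In particular, a rational fixed point exists.

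{\rm (ii) (See \cite{Mehta}.)} This problem is PPAD-hard already for the square $[0,1]^2$.

{\rm (iii) (See \cite{KTK}.)} Convex quadratic programs, including linear programs, can be solved exactly in polynomial time.
\end{theorem}

We need two reformulations. The values of all gates of a circuit on $[0,1]^2$ are bounded in modulus by a number $R_0$ of polynomial length. For $|s|,|t|\le R_0$ one has
\[
\max\{s,t\}=s+R_0\big(1+\sat((t-s)/R_0-1)\big).
\]
After rescaling the square, (ii) therefore says that it is PPAD-hard to solve a system
\begin{equation}\label{circuit}
z_i=\sat\big(s_i(y,z_1,\dots,z_{i-1})\big)\quad(1\le i\le k),\qquad y=(z_{k-1},z_k),
\end{equation}
where $y\in[-1,1]^2$ and the $s_i$ are affine functions.

The \emph{box problem} asks, for a matrix $M$ and a vector $q$, for a point $x\in X$ with
\begin{equation}\label{box}
Mx+q\in N_X(x).
\end{equation}
This is the equation $x=\Pi_X(x+Mx+q)$, so the box problem is in PPAD. System \eqref{circuit} is a box problem in the variables $(y,z)$. Hence the box problem is PPAD-complete.

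\subsection{A Maximum Principle for Steady States}

Conditions of the following kind are classical; see \cite{FL}. They form a normal maximum principle in which the costate and the density of the measure multiplier are proportional to $e^{-\lambda t}$. We give a proof because necessity is needed at boundary points of $X$.

\begin{proposition}\label{prop-mp}
Under {\rm (C)}, a steady state $(\bar x,\bar u)$ is optimal if and only if there is $p\in\R^n$ with
\begin{equation}\label{mp}
-\nabla_x\ell(\bar x,\bar u)-A^\top p+\lambda p\in N_X(\bar x),\qquad
-\nabla_u\ell(\bar x,\bar u)-B^\top p\in N_U(\bar u).
\end{equation}
\end{proposition}

\begin{proof}
Put $\bar\ell=\ell(\bar x,\bar u)$. If \eqref{mp} holds, then by convexity every feasible process starting at $\bar x$ satisfies
\[
e^{-\lambda t}\big(\ell(x,u)-\bar\ell\big)\ge-e^{-\lambda t}\ip{p}{\dot x-\lambda(x-\bar x)}=-\frac{d}{dt}\Big[e^{-\lambda t}\ip p{x-\bar x}\Big].
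\]
The right-hand side has integral zero over $[0,\infty)$, so $(\bar x,\bar u)$ is optimal.

Conversely, let $(\bar x,\bar u)$ be optimal. It is enough to show that it minimizes $\ell$ on the polyhedron
\[
\{(x,u)\in X\times U:\ Ax+Bu+b=\lambda(x-\bar x)\},
\]
since \eqref{mp} is the multiplier rule for that program. Suppose that a point $(\bar x+h,u)$ of the polyhedron has cost $\bar\ell-g$ with $g>0$. Choose $\eta_0\in(0,1]$ with $\eta_0h\in[-r,r]^n$. For $0<\eta<\eta_0$ put $S=\lambda^{-1}\ln(1/\eta)$. We build a process in three pieces and compare its cost with that of the constant process.

On $[0,1]$, the path $\bar x+\eta_0th$ is feasible: (C) gives suitable controls at $t=0$ and $t=1$, and we interpolate them linearly. A convex combination with the constant process reaches $\bar x+\eta h$ at an extra cost of at most $O(\eta)$.

On $[1,1+S]$, use $(\bar x,\bar u)+\eta e^{\lambda(t-1)}(h,u-\bar u)$. This process is feasible and ends at $\bar x+h$. By convexity, its extra cost is at most $-g\eta e^{-\lambda}S$.

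After that, rest at $\bar x+h$, as (C) allows. The extra cost is $O(e^{-\lambda S})=O(\eta)$.

Since $S\to\infty$ as $\eta\to0$, the total extra cost is negative for small $\eta$. This contradicts optimality.
\end{proof}

For the data of \eqref{source}, the conditions give $\bar u=0$, $p=-1/a$, and $1-\lambda/a\in N_X(\bar x)$. Thus $\bar x=1$ when $a>\lambda$.

\section{Linear Problems with Bilateral State Constraints}\label{sec-linear}

By $(LP)$ we denote problem \eqref{cost}--\eqref{system} under (C), with
\[
U=[-1,1]^m,\qquad \ell(x,u)=\ip cx+\ip du .
\]
Let $X(p)$ be the face of $X$ on which $\ip{c+A^\top p-\lambda p}{\cdot}$ is minimal. Let $U(p)$ be the face of $U$ on which $\ip{d+B^\top p}{\cdot}$ is minimal. By Proposition~\ref{prop-mp}, $(x,u)$ is an optimal steady state if and only if, for some $p$,
\begin{equation}\label{faces}
x\in X(p),\qquad u\in U(p),\qquad Ax+Bu+b=0 .
\end{equation}

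\subsection{Solution Existence}

\begin{proposition}\label{prop-member}
Problem $(LP)$ has a rational optimal steady state. Finding one reduces in polynomial time to the box problem.
\end{proposition}

\begin{proof}
Put $R=1+2\|d\|_1/r$. Restrict $p$ to $[-R,R]^n$ and replace the equation in \eqref{faces} by
\[
v:=Ax+Bu+b\in N_{[-R,R]^n}(p).
\]
This is a box problem in $(x,u,p/R)$. At any of its solutions, $\ip pv\ge0$. By (C) there is $u'\in U$ with $\ip p{Ax+Bu'+b}=-r\|p\|_1$. Since $u\in U(p)$,
\[
\ip du+\ip pv\le\ip d{u'}-r\|p\|_1 .
\]
Hence $\|p\|_1\le2\|d\|_1/r<R$. So $p$ is an interior point of its cube, and $v=0$.
\end{proof}

\subsection{The Role of the Rank of the Drift}

In \eqref{source} one has $A=0$. The first step away from this case is still tractable.

\begin{proposition}\label{prop-rank1}
If $\rank A\le1$, an optimal steady state of $(LP)$ can be found in polynomial time.
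\end{proposition}

\begin{proof}
Write $A=aw^\top$ with $a,w\in\mathbb Q^n$. Put $I=\ip wX$ and
\[
Z=\{(y,u)\in I\times U:\ ay+Bu+b=0\}.
\]
By (C), the polytope $Z$ projects onto the interval $I$. Call the first coordinates of its vertices \emph{nodes}. Nodes have polynomial length, so distinct nodes differ by at least $2^{-N}$, where $N$ is polynomial in the input length.

Let $Y(p)$ be the projection to $I$ of the face $Z\cap(I\times U(p))$. If it is nonempty, it is an interval between two nodes. By \eqref{faces}, it suffices to find $p$ such that
\begin{equation}\label{meet}
Y(p)\cap\ip w{X(p)}\ne\emptyset,
\end{equation}
because a linear program then gives $x$ and $u$. For $y\in I$, the set $P(y)=\{p:y\in Y(p)\}$ is the set of Lagrange multipliers of the program $\min\{\ip du:(y,u)\in Z\}$. It is nonempty and convex, and we can compute an element of it.

We maintain nodes $y^-\le y^+$, vectors $p^\pm\in P(y^\pm)$, and points $x^\pm\in X(p^\pm)$ with
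\[
\ip w{x^-}\ge y^-,\qquad \ip w{x^+}\le y^+ .
\]
At the start $y^\pm$ are the ends of $I$, and these inequalities hold automatically. While $y^-<y^+$, let $y$ be the midpoint. Compute $p\in P(y)$, a vertex $x$ of $X(p)$, and the interval $[y_1,y_2]=Y(p)\cap[y^-,y^+]$, which contains $y$. If $\ip wx\in[y_1,y_2]$, then \eqref{meet} holds. If $\ip wx>y_2$, replace $(y^-,p^-,x^-)$ by $(y_2,p,x)$. If $\ip wx<y_1$, replace $(y^+,p^+,x^+)$ by $(y_1,p,x)$. Each step at least halves $y^+-y^-$. So after polynomially many steps we have either finished or reached $y^-=y^+=:y^*$.

In the latter case the segment $[p^-,p^+]$ lies in $P(y^*)$. Subdivide it by points $p^-=p_0,\dots,p_j=p^+$, with $j\le n+1$, so that every coordinate of $c+A^\top p-\lambda p$ has a constant sign, possibly zero, inside each piece. Both $X(p_i)$ and $X(p_{i+1})$ contain $X((p_i+p_{i+1})/2)$. The union of the intervals $\ip w{X(p_i)}$ is therefore connected. It contains $\ip w{x^-}\ge y^*$ and $\ip w{x^+}\le y^*$, so it contains $y^*$. Thus one of the points $p_i$ satisfies \eqref{meet}.
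\end{proof}

\begin{proposition}\label{prop-rank2}
For every fixed rational $\lambda>0$, finding an optimal steady state of $(LP)$ is PPAD-hard, even if $A$ has only two nonzero columns.
\end{proposition}

\begin{proof}
Given a system \eqref{circuit}, put $n=k+2$ and define the affine functions
\[
g_i=z_i-s_i\quad(i\le k),\qquad g_{k+1}=z_{k-1}-y_1,\qquad g_{k+2}=z_k-y_2 .
\]
Let the integer $R$ bound all $|g_i|$ on $[-1,1]^{k+2}$. Then it also bounds their coefficients. Set
\[
K_{k+1}=K_{k+2}=1,\qquad K_i=2nRK_{i+1}\quad(i\le k),\qquad \eta=\frac{\lambda}{2nRK_1}.
\]
These numbers have polynomial length, and
\begin{equation}\label{weights}
K_i>R\sum_{j>i}K_j\quad(i\le k),\qquad \frac\lambda\eta>R\sum_{j=1}^nK_j .
\end{equation}
The state is $x\in X$, and $y$ stands for $(x_{k+1},x_{k+2})$. The control is $(z,u^+,u^-)\in[-1,1]^{k+2n}$. The dynamics and the cost are
\[
\dot x_i=\eta\big(g_i(y,z)+R(u_i^+-u_i^-)\big),\qquad \ell=R\sum_{i=1}^nK_i(u_i^++u_i^-).
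\]
Only two states enter the dynamics, and (C) holds with $r=\eta R$.

Take an optimal steady state with multiplier $p$, and put $\pi=\eta p$. Then $g_i=R(u_i^--u_i^+)$, and $u_i^\pm$ minimizes $(K_i\pm\pi_i)u$ over $[-1,1]$. If $|\pi_i|>K_i$, we would get $|g_i|=2R$, which is impossible. So $|\pi_i|\le K_i$. If $g_i>0$, then $u_i^->-1$, and hence $\pi_i=K_i$. In the same way, $g_i<0$ implies $\pi_i=-K_i$.

The control $z_i$ minimizes over $[-1,1]$ a linear function with slope
\[
\pi_i+\sum_{j>i}\pi_j\,\frac{\partial g_j}{\partial z_i}.
\]
If $g_i\ne0$, this slope has the sign of $g_i$, by \eqref{weights}. So $z_i>s_i$ forces $z_i=-1$, and $z_i<s_i$ forces $z_i=1$. In every case $z_i=\sat(s_i)$.

For $i=1,2$, the state $y_i$ minimizes over $[-1,1]$ a linear function with slope
\[
\sum_{j=1}^n\pi_j\,\frac{\partial g_j}{\partial y_i}-\frac\lambda\eta\,\pi_{k+i}.
\]
If $g_{k+i}>0$, this slope is negative by \eqref{weights}. Then $y_i=1$, which gives $g_{k+i}\le0$, a contradiction. The case $g_{k+i}<0$ is excluded in the same way. Hence $(y,z)$ solves \eqref{circuit}.
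\end{proof}

\begin{theorem}\label{thm-linear}
Consider the task of finding an optimal steady state of $(LP)$.

{\rm (a)} It is solvable in polynomial time if $\rank A\le1$.

{\rm (b)} For every fixed rational $\lambda>0$, it is PPAD-complete, both in general and under the restriction $\rank A\le2$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop-member}, \ref{prop-rank1}, and \ref{prop-rank2}.
\end{proof}

The value of $\lambda$ in (b) only fixes the unit of time, and the hard instances move slowly on the scale $1/\lambda$. In the next section the discount rate is measured against the curvature of the problem.

\section{Smooth Problems with Bilateral State Constraints}\label{sec-smooth}

Fix $\alpha,\beta,\lambda>0$. By $(SP)$ we denote problem \eqref{cost}--\eqref{system} with $\dot x=u$, $U=\R^n$, and a cost satisfying:
\begin{itemize}
\item[(H1)] $\ell(x,u)-\frac\alpha2\|x\|^2$ is convex on $X\times\R^n$;
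\item[(H2)] $\nabla_u\ell(x,\cdot)$ is Lipschitz with constant $1/\beta$ for every $x\in X$.
\end{itemize}
By convex duality, these hypotheses say that $H(x,p)=\sup_u\{\ip pu-\ell(x,u)\}$ is $\alpha$-concave in $x$ and $\beta$-convex in $p$. Condition (C) is automatic. Steady states have $u=0$, so we identify them with points of $X$.

\subsection{Solution Existence and Monotonicity}

Put
\[
F(x)=\nabla_x\ell(x,0)+\lambda\nabla_u\ell(x,0),\qquad \res(x)=\|x-\Pi_X(x-F(x))\| .
\]
By Proposition~\ref{prop-mp}, a point $x\in X$ is an optimal steady state if and only if
\begin{equation}\label{vi}
-F(x)\in N_X(x),
\end{equation}
that is, $\res(x)=0$. Such a point exists by Brouwer's theorem. The next lemma is the static form of the computation behind the stability conditions of \cite{CS,Rock}.

\begin{lemma}\label{lem-mono}
For all $x,x'\in X$,
\[
\ip{F(x)-F(x')}{x-x'}\ge\Big(\alpha-\frac{\lambda^2}{4\beta}\Big)\|x-x'\|^2 .
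\]
\end{lemma}

\begin{proof}
Let $g=\ell-\frac\alpha2\|x\|^2$, $p=\nabla_u\ell(x,0)$, and $p'=\nabla_u\ell(x',0)$. By (H1) and (H2), for every $u$,
\[
g(x,0)+\ip{\nabla_xg(x,0)}{x'-x}+\ip pu\le g(x',u)\le g(x',0)+\ip{p'}u+\frac{\|u\|^2}{2\beta}.
\]
Take $u=\beta(p-p')$, and add the inequality obtained by exchanging $x$ and $x'$. This gives
\[
\ip{\nabla_x\ell(x,0)-\nabla_x\ell(x',0)}{x-x'}\ge\alpha\|x-x'\|^2+\beta\|p-p'\|^2 .
\]
It remains to note that $\beta\|p-p'\|^2+\lambda\ip{p-p'}{x-x'}\ge-\frac{\lambda^2}{4\beta}\|x-x'\|^2$.
\end{proof}

All hard instances below are small perturbations of the quadratic cost
\begin{equation}\label{Q}
Q_\beta(x,u)=\frac{\|u\|^2}{2\beta}+\frac{\lambda}{4\beta}\big(\lambda\|x\|^2-2\ip xu\big)
=\frac1{2\beta}\Big\|u-\frac\lambda2x\Big\|^2+\frac{\lambda^2}{8\beta}\|x\|^2 .
\end{equation}
For this cost $F\equiv0$. If $\lambda^2>4\alpha\beta$, then $Q_\beta-\frac\alpha2\|x\|^2$ is positive definite, and its smallest eigenvalue does not depend on $n$.

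\subsection{A Hidden Point that Attracts Every Trajectory}

We write $x=(\xi,z)\in\R^{n-1}\times\R$ and hide a long curve in the space of $\xi$. The flow to be constructed has three special levels of $z$. At $z=0$ it pulls $\xi$ to the beginning of the curve, where $z$ is lifted. At $z=3/4$ it runs forward along the curve. The ridge $z=1/2$ separates these two levels, and on it the flow runs back to the beginning.

Fix an even $C^\infty$ function $\psi$ that vanishes outside $(-1,1)$, with $\psi(0)=1$ and $s\psi'(s)<0$ for $0<|s|<1$. Put $\delta=\psi(1/4)/32$. Fix a $C^\infty$ function $\varphi_0$ on $[-2,\infty)$ with $|\varphi_0|\le2$, $\varphi_0(s)=s$ for $s\le1$, and $\varphi_0(s)=0$ for $s\ge2$. For $i\ge1$ put $\varphi_i(s)=\psi((s-i-2)/2)$. This function is positive exactly on $(i,i+4)$.

Let $n,K\ge3$ be integers. A list $v=(v_0,\dots,v_{K+2})$ of unit vectors in $\R^{n-1}$ is \emph{admissible} if $|\ip{v_i}{v_j}|\le\delta$ for $i\ne j$. For such a list define
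\[
\gamma(s)=\frac18\sum_{i=0}^{K+2}\varphi_i(s)v_i,\qquad s\in[-2,K+3],
\]
and let $\rho(\xi)$ be the distance from $\xi$ to this curve. A constant is called \emph{absolute} if it does not depend on $n$, $K$, $v$, $\alpha$, $\beta$, or $\lambda$.

\begin{lemma}\label{lem-curve}
There are absolute constants $c_0>0$ and $\rho_0\in(0,\delta]$ with the following properties.

{\rm (a)} One has $\|\gamma\|\le1/2$, $\gamma(s)=sv_0/8$ for $|s|\le1$, and
\[
\|\gamma(s)-\gamma(t)\|\ge c_0\min\{|s-t|,1\}.
\]

{\rm (b)} Every $\xi$ with $\rho(\xi)<2\rho_0$ has a unique nearest point $\gamma(s(\xi))$. Let $\Omega$ be the open set of such $\xi$ with $-2<s(\xi)<K+3$. On $\Omega$, the maps $s$ and $w=\xi-\gamma(s)$ are smooth, and their derivatives of each positive order have absolute bounds. Moreover,
\[
\nabla(\rho^2)=2w,\qquad \ip w{\gamma'(s)}=0,\qquad \nabla s=\kappa\,\gamma'(s),
\]
where the function $\kappa$ lies between two positive absolute constants.

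{\rm (c)} Let $j\ge0$ be an integer. If $s\ge j+3$ and $\|\xi-\gamma(s)\|\le\rho_0$, then $\|\xi\|\le1$ and $\ip\xi{v_i}>\delta$ for some $i>j$.
\end{lemma}

\begin{proof}
(a) For each $s$, at most four of the numbers $\varphi_i(s)$ are nonzero, and $\sum_i|\varphi_i(s)|\le4$. So $\|\gamma\|\le1/2$, and each derivative of $\gamma$ has an absolute bound. The formula for $|s|\le1$ is clear.

The curve $\varphi=(\varphi_i)_{i\ge0}$ in $\ell^2$ is an injective immersion. Indeed, for $s\le1$ it equals $(s,0,0,\dots)$. For $s>1$ its last nonzero coordinate has index $i=\lceil s\rceil-1\ge1$, and $\varphi_i'>0$ on $(i,i+1]$. We claim that $\|\varphi(s)-\varphi(t)\|\ge c\min\{t-s,1\}$ for $s<t$, with $c>0$ absolute. If $t-s\ge5$, some coordinate is at least $\psi(1/4)$ at $t$ and zero at $s$. If $s\ge5$, shifting $s$ and $t$ by $-1$ only renumbers the coordinates. So the remaining pairs reduce to a compact range, where the claim follows from injectivity and $\varphi'\ne0$. Finally, a combination of at most eight of the vectors satisfies $\|\sum t_iv_i\|^2\ge(1-7\delta)\sum t_i^2$. This proves (a), and in particular $\|\gamma'\|\ge c_0$.

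(b) Let $\rho_0<c_0/4$ and $\rho(\xi)<2\rho_0$. By (a), two nearest parameters differ by at most $4\rho_0/c_0$. Between them $\|\xi-\gamma\|=O(\rho_0)$. The second derivative of $\frac12\|\xi-\gamma\|^2$ equals $\|\gamma'\|^2-\ip{\xi-\gamma}{\gamma''}$, so it is at least $c_0^2/2$ there if $\rho_0$ is small. Hence the nearest parameter is unique, and so it depends continuously on $\xi$. On $\Omega$ it solves $\ip{\xi-\gamma(s)}{\gamma'(s)}=0$. The implicit function theorem gives
\[
\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\ip w{\gamma''(s)}} .
\]
Repeated differentiation of this formula gives the absolute bounds.

(c) Clearly $\|\xi\|\le1/2+\rho_0\le1$. Let $i$ be an integer nearest to $s-2$. Then $i>j$ and $\varphi_i(s)\ge\psi(1/4)=32\delta$. Therefore $\ip\xi{v_i}\ge(32\delta-4\delta)/8-\rho_0>\delta$.
\end{proof}

Next fix $C^\infty$ functions $P_0,P_1,P_2$ of $z$, with $P_0(z)=z^2$, that behave as follows on $[-1,1]$.
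\begin{itemize}
\item $P_1=P_0$ on $[-1,\frac14]$ and $P_1<P_0$ on $(\frac14,1]$. The only zeros of $P_1'$ are $0,\frac12,\frac34$, and $P_1''(\frac34)>0$.
\item $P_2=P_1$ on $[\frac23,1]$, $P_2<P_1$ on $[-1,\frac23)$, and $P_2'<0$ on $[-1,\frac34)$.
\end{itemize}
To obtain them, take a double well $P_1$ with $P_1(\frac23)<0$, and let $P_2$ decrease on $[-1,\frac23]$ while staying close to the value $P_1(\frac23)$.

We also need four smooth auxiliary functions. Let $\theta(0)=1$, $\theta'<0$ on $[0,\rho_0^2)$, and $\theta=0$ on $[\rho_0^2,\infty)$. Let $\sigma$ be odd and nondecreasing, with $\sigma'(0)>0$ and $\sigma=1$ on $[1,\infty)$. Put $\chi(z)=\psi(20z)$ and
\[
\Psi(s)=\begin{cases}\psi(s),&s\le0,\\ 1,&0\le s\le K+1,\\ \psi(s-K-1),&s\ge K+1.\end{cases}
\]
With $s=s(\xi)$ and $\theta=\theta(\rho(\xi)^2)$, define
\begin{align*}
D&=\Psi(s)\,(P_0-P_1)(z)+\psi(s)\,(P_1-P_2)(z),\\
W&=P_0(z)-\theta D,\\
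\tau&=\theta\,\Big[\Psi(s)\,\sigma(K-s)\,\chi(z-\tfrac34)-\big(\Psi(s)-\psi(s)\big)\chi(z-\tfrac12)\Big],\\
h&=\tau\,\gamma'(s)-\chi(z)\,\frac{\xi}{\sqrt{1+\|\xi\|^2}} .
\end{align*}
The terms containing $\theta$ are supported, in $\xi$, in the compact tube
\[
\mathcal T=\{\xi\in\Omega:\ \rho\le\rho_0,\ -1\le s\le K+2\}.
\]
We extend them smoothly by zero. The vector field and the hidden point are
\[
f=-\nabla W+(h,0),\qquad \bar x=\big(\gamma(K),\tfrac34\big).
\]

\begin{lemma}\label{lem-field}
{\rm (a)} The maps $f,f',f''$ have absolute bounds on $X$. There is an absolute $\eta_0>0$ such that $x+\eta f(x)\in X$ for $x\in X$ and $0\le\eta\le\eta_0$. In particular, $X$ is forward invariant under $\dot x=f(x)$.

{\rm (b)} Every trajectory of $f$ starting in $X$ converges to $\bar x$.

{\rm (c)} Near $\bar x$ there is a smooth function $V$, lying between two positive multiples of $\|x-\bar x\|^2$, such that $\ip{\nabla V}f\le-c_1V$ for some $c_1>0$.

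{\rm (d)} There is an absolute $c_2>0$ such that $\|f(x)\|\ge c_2$ whenever $x\in X$ and $\|x-\bar x\|\ge\rho_0$.
\end{lemma}

\begin{proof}
Note that $D\ge0$ and that
\[
W=(1-\theta\Psi)P_0+\theta(\Psi-\psi)P_1+\theta\psi P_2
\]
is a convex combination of the $P_i$ with weights independent of $z$. Hence
\begin{equation}\label{Wz}
W_z<0\ \text{ for } z<0,\qquad W_z>0\ \text{ for } z>\tfrac34 .
\end{equation}
On $\Omega$, Lemma~\ref{lem-curve}(b) gives the orthogonal decomposition
\begin{equation}\label{Wxi}
\nabla_\xi W=-2\theta'D\,w-\theta D_s\,\kappa\,\gamma'(s).
\end{equation}

(a) The bounds follow from Lemma~\ref{lem-curve}(b). Take $\eta_0\le1$ with $\eta_0\|f\|\le1/4$ on $X$. By \eqref{Wz}, the step keeps $z$ in $[-1,1]$. If $\xi\in\mathcal T$, then $\|\xi\|\le3/4$, so $\xi$ stays in the unit ball. Otherwise the step multiplies $\xi$ by a number in $[0,1]$. Invariance follows because the Euler polygons stay in $X$.

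(b) \emph{Step 1: $W$ decreases.} We check that $\ip h{\nabla_\xi W}\le0$. The field $h$ vanishes outside three disjoint layers.

If $|z-\frac34|<\frac1{20}$, then $P_1=P_2$ and $D_s=\Psi'(s)(P_0-P_1)$. Since $\sigma(K-s)\Psi'(s)\ge0$, we get $\tau D_s\ge0$.

If $|z-\frac12|<\frac1{20}$, then $\tau\le0$, and $\tau=0$ for $s\le0$. For $s>0$ one has $D_s\le0$. So again $\tau D_s\ge0$. In both layers \eqref{Wxi} gives
\[
\ip h{\nabla_\xi W}=-\theta\kappa\|\gamma'\|^2\,\tau D_s\le0 .
\]

If $|z|<\frac1{20}$, then $h$ is a negative multiple of $\xi$, and $D=\psi(s)(P_1-P_2)$. So $\nabla_\xi W=0$ unless $\xi\in\Omega$ and $|s|<1$. There the curve is a straight line through the origin, so $\ip\xi w=\rho^2$ and $\ip\xi{\nabla s}=s$. Consequently,
\[
\ip\xi{\nabla_\xi W}=-2\theta'D\rho^2-\theta\,s\psi'(s)(P_1-P_2)\ge0 .
\]
We have proved that
\begin{equation}\label{lyap}
\ip{\nabla W}f\le-\|\nabla W\|^2\quad\text{on }X.
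\end{equation}

\emph{Step 2: critical points of $W$.} Let $\nabla W=0$ at a point of $X$. By \eqref{Wz}, $0\le z\le\frac34$.

Suppose first that $\theta D=0$. The nonnegative function $\theta D$ has a minimum in $z$ at this point, so $W_z=P_0'(z)$ and $z=0$. Also $\xi\ne0$, because $\theta D>0$ at the origin.

Now suppose that $\theta D>0$. Then $-1<s<K+2$, and \eqref{Wxi} gives $w=0$ and $D_s=0$. So $\theta=1$. There are four cases.
\begin{itemize}
\item If $s<0$ or $s>K+1$, then $D_s=D\Psi'/\Psi\ne0$, which is impossible.
\item If $s=0$, then $W_z=P_2'$, so $z=\frac34$.
\item If $0<s<1$, then $D_s=\psi'(s)(P_1-P_2)$, so $z\ge\frac23$. There $W_z=P_1'$, so $z=\frac34$.
\item If $1\le s\le K+1$, then $W_z=P_1'$ and $P_0-P_1=D>0$. So $z\in\{\frac12,\frac34\}$.
\end{itemize}
The critical set of $W$ in $X$ is therefore the union of the disjoint compact sets
\begin{gather*}
C_0=\{x\in X: z=0,\ \theta D=0\},\\
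C_1=\gamma([1,K+1])\times\{\tfrac12\},\qquad C_2=\gamma([0,K+1])\times\{\tfrac34\}.
\end{gather*}
On $C_0$, the vector $h$ is a negative multiple of $\xi\ne0$. On $C_1$, it equals $-\gamma'(s)$. On $C_2$, it equals $\sigma(K-s)\gamma'(s)$.

\emph{Step 3: limit sets.} By \eqref{lyap} and LaSalle's invariance principle, the limit set $\omega$ of a trajectory is a nonempty compact subset of $C_0\cup C_1\cup C_2$ that is invariant in both time directions. Each $\omega\cap C_i$ is then invariant too. Consider the function $\|\xi\|^2$ on $C_0$, the function $s$ on $C_1$, and the function $(s-K)^2$ on $C_2$. Each has a negative derivative along $f$, except at $\bar x$. At a maximum point on $\omega\cap C_i$, this derivative must vanish. Hence $\omega=\{\bar x\}$.

(c) Near $\bar x$ one has $W=P_1+(1-\theta)(P_0-P_1)$ and $D_s=0$. Since $\theta'(0)<0$ and $P_1''(\frac34)>0$, both $W-W(\bar x)$ and $\|\nabla W\|^2$ are comparable to $\rho^2+(z-\frac34)^2$. The derivative of $s$ along $f$ equals $\kappa\|\gamma'\|^2\tau$, which is $K-s$ times a factor bounded below by a positive number. By \eqref{lyap}, the function $V=W-W(\bar x)+(s-K)^2$ has the required properties.

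(d) By \eqref{lyap}, $\|\nabla W\|\le\|f\|$. Hence $\|\nabla W\|+\|h\|\le3\|f\|$. Let $\gamma(s)$ be a nearest point to $\xi$. As the curve passes through $0$, we have $\rho\le\|\xi\|$ and $\|\gamma(s)\|\le2\|\xi\|$. By Lemma~\ref{lem-curve}(a), $\|\xi\|$ is at least an absolute multiple of $\min\{1,|s|+\rho\}$.

For $\xi\notin\mathcal T$, this bounds $\|\xi\|$ from below. There $f=(-\chi(z)\xi/\sqrt{1+\|\xi\|^2},\,-2z)$, so $\|f\|$ has a positive absolute lower bound.

For $\xi\in\mathcal T$, it follows from \eqref{Wxi} that $\|f\|$ is at least an absolute multiple of
\[
\Phi=|\theta'|D\rho+\theta|D_s|+|W_z|+|\tau|+\chi(z)\min\{1,|s|+\rho\}.
\]
This is a continuous function of $(s,\rho,z)\in[-1,K+2]\times[0,\rho_0]\times[-1,1]$ that does not involve $n$ or $v$. The case analysis in Step~2 used only these three variables. It shows that $\Phi$ vanishes only at $(K,0,\frac34)$. For $s\le1$, the function $\Phi$ does not depend on $K$. For $1\le s\le K-1$, it depends neither on $s$ nor on $K$. For $s\ge K-1$, it is a fixed function of $(s-K,\rho,z)$. By compactness, $\Phi$ has a positive absolute lower bound outside any ball of fixed radius about $(K,0,\frac34)$. Since $\|x-\bar x\|=O(|s-K|+\rho+|z-\frac34|)$, this proves (d).
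\end{proof}

\begin{lemma}\label{lem-query}
Let $n$ be large and $K=\lfloor e^{(n-1)\delta^2/8}\rfloor$. Suppose that a randomized algorithm evaluates $f$ and all its derivatives at $q\le(K-3)/2$ adaptively chosen points and then returns a point $x$. Then for some admissible $v$ the probability that $\|x-\bar x\|\le\rho_0$ is less than $1/2$.
\end{lemma}

\begin{proof}
Choose the $v_i$ independently and uniformly on the unit sphere. For fixed $\xi$ with $\|\xi\|\le1$, the standard bound for spherical caps \cite[Lemma~2.2]{Ball} gives
\begin{equation}\label{cap}
\Pr\big(|\ip\xi{v_i}|>\delta\big)\le2e^{-(n-1)\delta^2/2}.
\end{equation}
For $0\le j\le K$, call a point $(\xi,z)$ \emph{$j$-blind} if $\|\xi\|>1$ or if $\ip\xi{v_i}\le\delta$ for all $i>j$. Let $v$ be admissible and let the point be $j$-blind. By Lemma~\ref{lem-curve}(c), the distance from $\xi$ to $\gamma([j+3,K+3])$ exceeds $\rho_0$. So near this point $f$ can be computed from the arc $\gamma|_{[-2,j+3]}$ alone, and this arc involves only $v_0,\dots,v_{j+2}$.

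Consider a simulated run in which query number $t$ is answered from this arc, with $j=2(t-1)$. If the vectors involved violate admissibility, give a fixed answer. Count the output as query number $q+1$. In the simulated run, query $t$ depends only on the random choices of the algorithm and on $v_0,\dots,v_{2(t-1)}$. It is independent of the later vectors. By \eqref{cap} and a union bound, outside an event of probability at most
\[
4(K+3)^2e^{-(n-1)\delta^2/2}=o(1),
\]
the list $v$ is admissible and query $t$ is $2(t-1)$-blind for every $t\le q+1$.

In that case the true run agrees with the simulated one, by induction on $t$. The output is $2q$-blind and $2q+3\le K$, so its $\xi$-component is at distance greater than $\rho_0$ from $\gamma(K)$. Averaging over the admissible lists gives the assertion.
\end{proof}

We now make this flow optimal for a problem whose curvature is as close to the threshold as we wish.

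\begin{proposition}\label{prop-inverse}
Let $\lambda^2>4\alpha\beta$. There is $\varepsilon_0\in(0,\rho_0]$, depending only on $\alpha,\beta,\lambda$, such that every admissible $v$ gives a strongly convex $C^\infty$ cost $\ell_v$ with the following properties.

{\rm (a)} It satisfies {\rm (H1)} and {\rm (H2)}, and $\nabla\ell_v$ is Lipschitz with constant $(1+\lambda^2)/\beta$.

{\rm (b)} Its value and derivatives at $(x,u)$ are determined by $x$, $u$, and the value and derivatives of $f$ at $x$.

{\rm (c)} The point $\bar x$ is a global turnpike.

{\rm (d)} If $x\in X$ and $\res(x)\le\varepsilon_0$, then $\|x-\bar x\|\le\rho_0$.
\end{proposition}

\begin{proof}
Choose $\beta'>\beta$ with $\lambda^2>4\alpha\beta'$. Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For a small $\eta>0$, depending only on $\alpha,\beta,\lambda$, put
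\[
\ell_v(x,u)=Q_{\beta'}(x,u)+\frac{\zeta(\|u\|^2)}{2\beta'}\Big(\eta^2\|f(x)\|^2-2\eta\ip u{f(x)}\Big).
\]
Property (b) is clear.

(a) By Lemma~\ref{lem-field}(a), the Hessian of the added term has norm $O(\eta)$, uniformly in $n$, $K$, and $v$. The form $Q_{\beta'}-\frac\alpha2\|x\|^2$ is positive definite, uniformly in $n$. The Hessian of $Q_{\beta'}$ has norm at most $(1+\lambda^2/2)/\beta'$, and its block in $u$ is $I/\beta'$. So strong convexity and (a) hold for small $\eta$.

(d) One has $F=(\eta^2f'^{\top}f-\lambda\eta f)/\beta'$. For small $\eta$, the point $x+\lambda\eta f(x)/\beta'$ lies in $X$. As $\Pi_X$ is nonexpansive,
\[
\res(x)\ge\frac{\lambda\eta-O(\eta^2)}{\beta'}\,\|f(x)\|\ge\frac{\lambda\eta}{2\beta'}\,\|f(x)\| .
\]
Now apply Lemma~\ref{lem-field}(d).

(c) Put $E=\zeta\|u-\eta f\|^2+(1-\zeta)\|u\|^2$, where $\zeta=\zeta(\|u\|^2)$. We may assume that $\eta\|f\|\le1/2$. Then $E=0$ for $u=\eta f(x)$. Also $E\ge\frac13\|u-\eta f\|^2$, because $\zeta<1$ only when $\|u\|>1$. By \eqref{Q}, every feasible process satisfies
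\[
J=\frac1{2\beta'}\int_0^Te^{-\lambda t}E\,dt+\frac\lambda{4\beta'}\Big(\|x_0\|^2-e^{-\lambda T}\|x(T)\|^2\Big),
\]
where the terminal term is absent for $T=\infty$. The solution of $\dot x=\eta f(x)$ is feasible and has $E=0$. For $T=\infty$ it is therefore optimal. For finite $T$ an optimal process exists by the direct method, since $\ell_v$ is convex and grows quadratically in $u$.

Take any optimal process and put $\Delta=\dot x-\eta f(x)$. Comparison with the flow, together with $\|x(T)\|^2\le n$, gives
\begin{equation}\label{defect}
\int_0^t\|\Delta\|^2\,dt'\le\tfrac32\lambda n\,e^{-\lambda(T-t)} .
\end{equation}
Choose $r_1>0$ so that Lemma~\ref{lem-field}(c) holds on the ball of radius $r_1$ about $\bar x$. By Lemma~\ref{lem-field}(b) and (c), the point $\bar x$ is stable and attracts every point of the compact set $X$. So it attracts $X$ uniformly: there is $t_1$ such that the flow of $\eta f$ maps $X$, in time $t_1$, into the ball of radius $r_1/2$.

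Apply Gronwall's inequality on $[t-t_1,t]$ and use \eqref{defect}. We get $t_2\ge t_1$, independent of $x_0$ and $T$, such that $\|x(t)-\bar x\|\le r_1$ for $t_2\le t\le T-t_2$. On this interval,
\[
\frac d{dt}V(x)\le-c_1\eta V+\|\nabla V\|\,\|\Delta\|\le-\frac{c_1\eta}2V+C'\|\Delta\|^2 .
\]
By \eqref{defect}, it follows that $V(x(t))\le C''(e^{-c_1\eta t/2}+e^{-\lambda(T-t)})$ there. This gives the estimate of Definition~\ref{def-turnpike} on $[t_2,T-t_2]$. As $X$ is bounded, it extends to all $t$ after enlarging the constant.
\end{proof}

\subsection{The Threshold}

We state the results in two theorems. The first concerns quadratic costs given by their coefficients.

\begin{theorem}\label{thm-quadratic}
Fix rational $\alpha,\beta,\lambda>0$. Consider the task of finding an optimal steady state of $(SP)$ when $\ell$ is a quadratic polynomial with rational coefficients.

{\rm (a)} If $\lambda^2\le4\alpha\beta$, it is solvable in polynomial time.

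{\rm (b)} If $\lambda^2>4\alpha\beta$, it is PPAD-complete, even for strongly convex $\ell$.
\end{theorem}

\begin{proof}
The map $F$ is affine, so \eqref{vi} is a box problem and the task is in PPAD.

(a) By Lemma~\ref{lem-mono}, the function $\ip{F(x)}x$ is convex. The function
\[
\ip{F(x)}x+\|F(x)\|_1=\max_{x'\in X}\ip{F(x)}{x-x'}
\]
is nonnegative on $X$ and vanishes exactly at the solutions of \eqref{vi}. After adding variables that bound the $|F_i(x)|$, its minimization is a convex quadratic program. Apply Theorem~\ref{thm-cited}(iii).

(b) Given a box problem \eqref{box}, put $\ell=Q_\beta-\eta\ip u{Mx+q}$. Hypothesis (H2) holds. The Hessian of the added term has norm $\eta\|M\|$. So (H1) and strong convexity hold for a rational $\eta>0$ of polynomial length. For this cost $F(x)=-\lambda\eta(Mx+q)$, and \eqref{vi} is exactly \eqref{box}.
\end{proof}

In the second theorem, an algorithm learns about $\ell$ only through \emph{queries}. A query returns $\ell$ and $\nabla\ell$ at a chosen point of $X\times\R^n$. Computation between queries is not restricted.

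\begin{theorem}\label{thm-oracle}
Fix $\alpha,\beta,\lambda>0$ and $\Lambda\ge(1+\lambda^2)/\beta$. Consider the problems $(SP)$ in which $\nabla\ell$ is Lipschitz with constant $\Lambda$. Let $0<\varepsilon<1$.

{\rm (a)} If $\lambda^2<4\alpha\beta$, there is a unique optimal steady state $\bar x$. A point $x\in X$ with $\|x-\bar x\|\le\varepsilon$ and $\res(x)\le\varepsilon$ can be found with $O(\log(2n/\varepsilon))$ queries.

{\rm (b)} If $\lambda^2=4\alpha\beta$, a point $x\in X$ with $\res(x)\le\varepsilon$ can be found with $O(n\varepsilon^{-2}\log(2n/\varepsilon))$ queries.

{\rm (c)} If $\lambda^2>4\alpha\beta$, there are $\varepsilon_0=\varepsilon_0(\alpha,\beta,\lambda)>0$ and an absolute $c>0$ such that the following holds for all large $n$. Suppose that, on every problem of the class that has a global turnpike $\bar x$, a randomized algorithm returns with probability at least $1/2$ a point $x\in X$ satisfying
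\[
\|x-\bar x\|\le\varepsilon_0\qquad\text{or}\qquad\res(x)\le\varepsilon_0 .
\]
Then it makes at least $e^{cn}$ queries in the worst case. This remains true if $\ell$ is required to be strongly convex and $C^\infty$, and queries return all its derivatives.
\end{theorem}

\begin{proof}
Let a map $G$ be strongly monotone on $X$ with modulus $m>0$ and Lipschitz with constant $L$. Then $x\mapsto\Pi_X(x-mL^{-2}G(x))$ is a contraction with factor $(1-m^2/L^2)^{1/2}$, and its fixed point solves $-G(x)\in N_X(x)$. The maps $F$ and $\res$ are Lipschitz with constants depending only on $\lambda$ and $\Lambda$. One value of $F$ costs one query, and $X$ has diameter $2\sqrt n$.

For (a), iterate this contraction with $G=F$, using Lemma~\ref{lem-mono}. For (b), take $G(x)=F(x)+mx$ with $m=\varepsilon/(2\sqrt n)$. Its fixed point has $\res\le m\sqrt n=\varepsilon/2$, and it is approached within $O(\varepsilon)$ in the stated number of steps.

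For (c), run the algorithm on the costs $\ell_v$ of Proposition~\ref{prop-inverse}, with $K$ as in Lemma~\ref{lem-query}. These costs belong to the class and have a global turnpike. Each query can be answered from one evaluation of $f$ and its derivatives. Each successful output lies within $\rho_0$ of $\bar x$. By Lemma~\ref{lem-query}, more than $(K-3)/2$ queries are needed. This exceeds $e^{cn}$ for $c=\delta^2/16$ and large $n$.
\end{proof}

\section{Conclusions}\label{sec-concl}

For problem \eqref{source}, the maximum principle identifies the turnpike through one inequality. In $n$ dimensions and under (C), it still characterizes the optimal steady states exactly. For linear problems, the resulting conditions can be solved in polynomial time when the drift has rank at most one, and they are PPAD-complete from rank two on. For smooth problems with $\dot x=u$, the bound $\lambda^2=4\alpha\beta$ separates tractable from intractable classes, both for explicit quadratic data and for costs given by an oracle.

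Two limits of these results should be kept in mind. The instances in Theorems~\ref{thm-linear} and~\ref{thm-quadratic} may have many optimal steady states, and we make no claim about their stability. The instances in Theorem~\ref{thm-oracle} have a global turnpike, but its constant $C$ grows with $n$, since some optimal trajectories run along the whole curve $\gamma$. We leave open the complexity of explicit linear or quadratic problems that are known to have a global turnpike.

\end{document}
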